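# A Single PROSITE Pattern Can Need More Than Quasi-Polynomially Many Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brāzma, Ukkonen and Vilo defined a Bernoulli model in which patterns generate sequences, and showed how to approximate the most probable collection of patterns. We show that in this model the generating pattern cannot in general be recovered from polynomially many examples, even with one pattern, no noise and unlimited computing time. Let $L$ bound the mean length of an example. For PROSITE patterns whose gap widths may grow with $L$, the worst case needs $2^{2^{\Omega(\sqrt{\log L})}}$ examples. This holds even if all gaps are disclosed and only 51% of the binary constants have to be guessed correctly. For regular patterns whose substitutions have growing mean length, we prove a lower bound of $L^{\Omega(\log L/\log\log L)}$. We also give two upper bounds, assuming that some letter of the alphabet does not occur as a constant. They show that the regular patterns we use have quasi-polynomial sample complexity, and that improving the order $\sqrt{\log L}$ in our PROSITE construction would improve the Dudík–Schulman bound for the $k$-deck problem.

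**Keywords:** Pattern discovery, PROSITE patterns, flexible gaps, sample complexity, trace reconstruction, $k$-deck

## 1. Introduction

Suppose that a family of sequences has been produced from a common pattern by filling its gaps with random letters. We ask how many members of the family must be seen before the pattern can be known.

Brāzma, Ukkonen and Vilo [BUV95] gave such a generative model for three classes: substring patterns, regular patterns, and PROSITE patterns with flexible gaps. They related the most probable collection of patterns to the shortest description of the data, and approximated the description length within a logarithmic factor. They also proposed their fitness function as a significance measure that can handle gaps of variable length. A natural strengthening would be a guarantee that this criterion, or a better one, returns the true pattern once a moderate number of examples is available.

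For one substring pattern, recovery is easy. We prove that for the other two classes no criterion has a polynomial guarantee. Our main construction gives two PROSITE patterns that have identical gaps and disagree in 99% of their constants. No quasi-polynomial number of examples distinguishes them. The obstacle is lack of information, so solving the covering problem exactly would not remove it.

The sampling model matters. Case et al. [CJR+06] learn regular patterns whose constant segments have one fixed length from polynomially many examples, assuming that words of equal length in the language are equally likely. Our regular patterns have segments of length one, so their result does not extend to the Bernoulli model with long substitutions.

The closest lower bounds concern *trace reconstruction*, where a binary word of length $m$ is observed after random deletions. For a fixed deletion probability, Chase's bound $\tilde\Omega(m^{3/2})$ [Cha21] was recently raised to $m^{\Omega(\log\log m)}$ [OAI26a], and quasi-polynomially many traces suffice [BVW26, OAI26b]. Larger lower bounds are known when the unknown object is a mixture of many words [BCF+19] or a string of real probabilities [RVV25]. In our problem the unknown is one binary word, and all its letters appear, in order, in every example. With flexible gaps of unequal widths, our lower bound nevertheless exceeds the *upper* bounds for trace reconstruction.

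The proof uses several known ideas. Recursive substitution into templates found by counting was used by Dudík and Schulman [DS03] to construct words with equal subsequence counts. Polynomials that nearly vanish around 1 are a standard tool in sequence reconstruction [KR97, DOS17, NP17]. Lemma 2 below is a quantitative form of the zero-two law [OS70, Fog71]. Our comparison with [OAI26a] concerns its stated bounds, and we claim no priority for recursive cancellation as such. The step particular to PROSITE patterns is that one wide gap restores, at each level of the recursion, all the uncertainty of position that the next level needs.

Section 2 defines the model and states the lower bounds. Section 3 proves them. Section 4 gives the upper bounds, and Section 5 lists what remains open.

## 2. Identification of patterns in the Bernoulli model

Fix a finite alphabet $\Sigma$ containing two letters $\mathsf a,\mathsf b$, and a distribution $P$ on $\Sigma$ that gives every letter positive probability. Implied constants and thresholds may depend on $P$. Logarithms are to base 2.

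As in [BUV95], a pattern generates an example by replacing its symbols independently:

- a constant $c\in\Sigma$ is copied;
- a symbol $*$ is replaced by $i$ letters, where $i\ge0$ has probability $p(1-p)^i$;
- a gap $x(t,v)$ is replaced by $i$ letters, where $i$ is uniform on $\{t,\dots,v\}$.

All inserted letters are drawn independently from $P$. The learner knows $P$ and the parameter $0<p<1$, and receives independent examples.

We need only two special forms of patterns. A *gapped pattern* is a PROSITE pattern (a P-pattern in [BUV95]) of the form

$$*\,c_1\,x(t_1,v_1)\,c_2\cdots x(t_{m-1},v_{m-1})\,c_m\,*,\qquad c_i\in\Sigma .$$

A *subsequence pattern* is a regular pattern $*c_1*c_2*\cdots*c_m*$. In both cases $c_1\cdots c_m$ is the *skeleton*.

The *size* of a pattern is obtained by counting 1 for each constant, $v$ for each gap $x(t,v)$, and $1/p$ for each $*$. For $p\le1/2$, the mean length of an example lies between half the size and the size.

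Write $[\pi]$ for the distribution generated by $\pi$, and $\|\cdot\|$ for the $\ell_1$ norm. Two distinct patterns are *twins* if their constants belong to $\{\mathsf a,\mathsf b\}$ and one is obtained from the other by permuting the constants.

**Theorem 1** *Fix $p$ and $\theta>0$. For all sufficiently large $L$ there are twin gapped patterns $\pi,\pi'$ of size at most $L$ whose skeletons differ in at least a fraction $1-\theta$ of their positions, and*

$$\|[\pi]-[\pi']\|\le 2^{-2^{\sqrt{\log L}/5}} .$$

If $\|[\pi]-[\pi']\|\le\varepsilon$, then samples of $n$ examples from the two patterns have total variation distance at most $n\varepsilon/2$. Suppose no answer is acceptable for both patterns. Then a learner that succeeds on each with probability $2/3$ needs $n\ge 2/(3\varepsilon)$. Taking $\theta=0.01$ gives the following.

**Corollary 1** *Suppose a learner is told the gaps of an arbitrary gapped pattern of size at most $L$ with constants in $\{\mathsf a,\mathsf b\}$. If, with probability $2/3$, it guesses at least 51% of the positions of the skeleton correctly, then it needs $2^{2^{\Omega(\sqrt{\log L})}}$ examples.*

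This grows faster than $2^{(\log L)^C}$ for every constant $C$. For regular patterns we prove a smaller bound.

**Theorem 2** *For all sufficiently small $p$ and every $m\ge\log^{10}(1/p)$ there are twin subsequence patterns $\pi,\pi'$ with $m$ constants such that*

$$\|[\pi]-[\pi']\|\le m^{-\log(1/p)/(200\log\log(1/p))}.$$

For $p=1/m$ these patterns have size $\Theta(m^2)$.

**Corollary 2** *If $p$ may depend on $L$, identifying a subsequence pattern of size at most $L$ needs $L^{\Omega(\log L/\log\log L)}$ examples in the worst case.*

For simplicity, [BUV95] bounds the gap parameters by a constant $g$. In Theorem 1 they grow with $L$. For fixed $g$ we obtain a polynomial lower bound whose degree grows faster than every power of $\log g$.

**Theorem 3** *For all sufficiently large $g$, every $m\ge g$ and every $p$, there are twin gapped patterns $\pi,\pi'$ with $m$ gaps, each of the form $x(0,v)$ with $v\le g$, such that*

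$$\|[\pi]-[\pi']\|\le m^{-2^{\sqrt{\log g}/5}}.$$

All gaps in our constructions have the form $x(0,v)$. The skeleton is therefore the unique shortest word of the language, and the twins define different languages. The bounds thus apply to identifying the language as well.

Twins consist of the same symbols. They have the same prior probability and the same weights $u(\pi),w(\pi)$ in the objective functions of [BUV95]. With probability at least $1-n\varepsilon/2$, all examples in a sample $A$ of size $n$ from $\pi$ also match $\pi'$. The covers $\{(\pi,A)\}$ and $\{(\pi',A)\}$ then receive the same score.

## 3. Construction of indistinguishable patterns

We work with finite signed measures on $\Sigma^*$, multiplied by

$$(XY)(\alpha)=\sum_{\beta\gamma=\alpha}X(\beta)Y(\gamma).$$

A letter denotes its point mass, and $1$ denotes the point mass of the empty word. Then $\|XY\|\le\|X\|\,\|Y\|$ and $[\pi\rho]=[\pi][\rho]$. We often use the following consequence: changing one factor in a product of distributions changes the product by at most the norm of the change.

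Let $T=\sum_cP(c)\,c$ be the distribution of one random letter. A *spacer* is either $*$ or a gap $x(0,v)$. Its distribution $G$ is a mixture of powers of $T$, and $\|G(1-T)\|$ equals $2p$ or $2/(v+1)$, respectively. The spacer is *$\gamma$-smooth* if $\|G(1-T)\|\le\gamma$.

A *block* is a string $c_1\sigma_1\cdots c_m\sigma_m$, where the $\sigma_i$ are spacers, $c_i\in\{\mathsf a,\mathsf b\}$, and $c_1=\mathsf a$. Concatenations of blocks are blocks. Twin blocks are defined as for patterns. If a block has distribution $U$, we write $\bar U=[\sigma_1]\cdots[\sigma_m]$.

We first show that constants between smooth spacers are hard to see.

**Lemma 1** *Let a block with distribution $U$ have $m$ constants and only $\gamma$-smooth spacers, where $\gamma\le1$. Put $K=4+(\min_cP(c))^{-1/2}$ and $\eta=K\gamma^{1/3}$. Then $\|U-\mathsf a\bar U\|\le m\eta$.*

*Proof.* Let a constant $c$ lie between spacers with distributions $G,G'$. Put

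$$b=\lceil\gamma^{-2/3}\rceil,\qquad Y=\frac1b\sum_{i=0}^{b-1}T^i\,c\,T^{b-1-i}.$$

Smoothness gives $\|GcG'-GYG'\|\le b\gamma$ and $\|GT^bG'-GG'\|\le b\gamma$.

The density of $Y$ with respect to $T^b$ is the number of occurrences of $c$ divided by $bP(c)$. It has mean 1 and variance at most $1/(bP(c))$. Hence $\|Y-T^b\|\le(bP(c))^{-1/2}$, and

$$\|GcG'-GG'\|\le2b\gamma+(bP(c))^{-1/2}\le\eta.$$

Now remove $c_2,\dots,c_m$ one at a time. No spacer is removed, so this estimate applies at every step. ∎

Call a distribution $U$ *$h$-lazy* if $\|U^{h-1}-U^h\|\le3/2$. This says that $h-1$ concatenated copies cannot be reliably told from $h$ copies. Under the assumptions of Lemma 1, twin blocks with distributions $U,V$ satisfy, for $h\ge2$,

$$\|U-V\|\le2m\eta,\qquad \|U^{h-1}-U^h\|\le\|\bar U^{h-1}-\bar U^h\|+2hm\eta. \tag{1}$$

The second inequality is Lemma 1 applied to powers of the block.

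**Lemma 2** *If $U$ is $h$-lazy, then $\|U^{hk}(1-U)\|\le4/\sqrt k$ for every integer $k\ge1$.*

*Proof.* Let $C$ be the pointwise minimum of $U^{h-1}$ and $U^h$. Its mass $q$ is at least $1/4$. We have $U^h\ge C$ and $U^h=UU^{h-1}\ge UC$. So, with $B=(1+U)/2$, we can write $U^h=BC+D$, where $D\ge0$ has mass $1-q$.

Since $U^h$ commutes with $B$, every measure $X$ satisfies

$$U^hB^jX=B^{j+1}CX+B^jDX.$$

By induction on $k$, it follows that $U^{hk}=\sum_jB^jC_{k,j}$, where $C_{k,j}\ge0$ has mass $\binom kjq^j(1-q)^{k-j}$.

Binomial coefficients are unimodal, so

$$\|(1-U)B^j\|\le2\cdot2^{-j}\binom j{\lfloor j/2\rfloor}\le\frac2{\sqrt{j+1}}.$$

If $Z$ is binomial with parameters $k,q$, then $\mathbb E\,(Z+1)^{-1}\le1/((k+1)q)$. Jensen's inequality now gives

$$\|(1-U)U^{hk}\|\le2\,\mathbb E\,(Z+1)^{-1/2}\le4/\sqrt k.\qquad∎$$

The next lemma is the usual pigeonhole argument for the Prouhet–Tarry–Escott problem, repeated until most positions are used.

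**Lemma 3** *Let $r\ge1024$ be an integer and $d=r^4$. There are disjoint sets $I,I'\subseteq\{0,\dots,d-1\}$ with $|I\cup I'|\ge d-r^3$ such that $(z-1)^r$ divides $\sum_{i\in I}z^i-\sum_{i\in I'}z^i$.*

*Proof.* The divisibility says that $I$ and $I'$ have equal sums of $e$-th powers for $0\le e<r$.

Take any $r^3$ elements of $\{0,\dots,d-1\}$. For a subset of them, the sum of $e$-th powers is an integer in $[0,d^{e+1})$. The vector of all $r$ sums therefore has at most $d^{r(r+1)/2}<2^{r^3}$ values. Two different subsets have the same vector. Delete their intersection, put one remainder into $I$ and the other into $I'$, and repeat with unused elements until fewer than $r^3$ remain. ∎

We can now nearly square the distance between twins.

**Lemma 4** *Let $\varphi,\psi$ be twin blocks with distributions $U,V$. Suppose that $U$ is $h$-lazy and $\|U-V\|\le2^{-r}$ for an integer $r\ge1024$. For every integer $M\ge1$ there are twin blocks $\varphi',\psi'$, each a concatenation of*

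$$s=512hr^9+Mr^4$$

*factors from $\{\varphi,\psi\}$, that differ in at least $M(r^4-r^3)$ of these factors and satisfy*

$$\|[\varphi']-[\psi']\|\le(Mr^4)^2\,4^{-r}.$$

*Proof.* Take $d,I,I'$ from Lemma 3. Let $\varphi_I$ consist of $d$ factors, numbered from 0, with $\psi$ at the positions in $I$ and $\varphi$ elsewhere. Define $\varphi_{I'}$ likewise. Put $N=256hrd^2$ and

$$\varphi'=\varphi^N(\varphi_I)^M\varphi^N,\qquad \psi'=\varphi^N(\varphi_{I'})^M\varphi^N.$$

These are twins with the required numbers of factors and of differing factors. It remains to bound their distance.

Put $E=V-U$ and $\varepsilon=2^{-r}$. For $X_0,\dots,X_{D-1}\in\{U,V\}$ we have

$$X_0\cdots X_{D-1}-U^D=\sum_{i=0}^{D-1}U^i(X_i-U)X_{i+1}\cdots X_{D-1}.$$

Replacing each tail $X_{i+1}\cdots X_{D-1}$ by $U^{D-1-i}$ changes the sum by at most $\binom D2\varepsilon^2$. Apply this with $D=Md$ to the middle parts of $\varphi'$ and $\psi'$. Grouping the remaining terms according to the $M$ repetitions gives

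$$\|[\varphi']-[\psi']\|\le M\|F\|+D(D-1)\varepsilon^2, \tag{2}$$

where

$$F=U^N\Big(\sum_{i\in I}U^iEU^{d-1-i}-\sum_{i\in I'}U^iEU^{d-1-i}\Big)U^N.$$

By Lemma 3,

$$\sum_{i\in I}y^iz^{d-1-i}-\sum_{i\in I'}y^iz^{d-1-i}=(y-z)^rQ(y,z)$$

for a polynomial $Q$. Each division by $y-z$ produces at most $d$ coefficients, each a partial sum of the previous coefficients. Hence the absolute values of the coefficients of $Q$ sum to at most $d^{r+1}$.

Let $\mathsf L$ and $\mathsf R$ be left and right multiplication by $U$. These operators commute and have norm at most 1, and

$$F=Q(\mathsf L,\mathsf R)\,\mathsf L^N\mathsf R^N(\mathsf L-\mathsf R)^rE.$$

Lemma 2 with $k=256d^2$ gives $\|U^{N/r}(1-U)\|\le1/(4d)$. Taking powers, we get $\|U^N(1-U)^i\|\le(4d)^{-i}$ for $0\le i\le r$. Expand $(\mathsf L-\mathsf R)^r=((1-\mathsf R)-(1-\mathsf L))^r$ by the binomial theorem. This yields

$$\|F\|\le d^{r+1}\,2^r(4d)^{-r}\varepsilon=d\varepsilon^2.$$

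The right side of (2) is therefore at most $D^2\varepsilon^2$. ∎

To iterate Lemma 4, we start from an integer $r_0\ge1024$ and define the increasing sequence

$$r_{j+1}=2r_j-\lceil22\log r_j\rceil .$$

For $M\le r_j^7$, the lemma turns a distance of at most $2^{-r_j}$ into one of at most $2^{-r_{j+1}}$. Moreover,

$$2^{j-1}r_0\le r_j\le2^jr_0. \tag{3}$$

The upper bound is immediate, and it gives the lower bound:

$$\frac{r_j}{2^j}\ge r_0-\sum_{i\ge0}\frac{22\log r_0+22i+1}{2^{i+1}}=r_0-22\log r_0-23\ge\frac{r_0}2.$$

The cost of each step depends on $h$. We now use flexible gaps to keep $h=2$ throughout.

### 3.1 Gaps of growing width

We prove Theorem 1. Implied constants here may also depend on $\theta$. Put

$$r_0=\max\{1024,\lceil13/\theta\rceil\},\qquad m_0=2r_0+1,\qquad J=\Big\lceil\sqrt{(\log L)/23}\,\Big\rceil,$$

$$s_j=1024r_j^9+r_j^{11},\qquad R=\prod_{j<J}25s_j.$$

By (3), $\log R\le\frac{11}2J^2+O(J)$. Choose an integer $g_0=O(R^3)$ so large that $\eta=K(2/g_0)^{1/3}$ satisfies

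$$m_0R\eta\le2^{-r_0-1}. \tag{4}$$

Every spacer below is a gap $x(0,v)$ with $v\ge g_0$, so (1) holds with this $\eta$.

*The recursion.* Let $\varphi_0,\psi_0$ have skeletons $\mathsf a\,\mathsf a^{r_0}\mathsf b^{r_0}$ and $\mathsf a\,\mathsf b^{r_0}\mathsf a^{r_0}$, with the spacer $x(0,g_0)$ after every constant. By (1) and (4), their distance is at most $2^{-r_0}$.

Suppose twins $\varphi_j,\psi_j$ at distance at most $2^{-r_j}$ have been constructed. Let each have $m_j$ constants, and let $\ell_j$ be the sum of the upper ends of its gaps. Extend them to

$$\varphi_j^+=\varphi_j\,\mathsf a\,x(0,24\ell_j),\qquad \psi_j^+=\psi_j\,\mathsf a\,x(0,24\ell_j).$$

This does not increase their distance. We show below that $[\varphi_j^+]$ is 2-lazy. For $j<J$, Lemma 4 with $h=2$ and $M=r_j^7$ then gives twins $\varphi_{j+1},\psi_{j+1}$ at distance at most $2^{-r_{j+1}}$, with

$$m_{j+1}=s_j(m_j+1),\qquad \ell_{j+1}=25s_j\ell_j.$$

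In particular, $m_j\le m_0R$ and $\ell_j\le m_0g_0R$ at every stage $j\le J$.

*Laziness.* Let $G$ be the distribution of the new gap, and let $q=24\ell_j+1$. For $0\le i<q$, the coefficient of $T^i$ is $1/q$ in $G$ and $(i+1)/q^2$ in $G^2$. The two distributions thus have common mass $(q+1)/(2q)>1/2$, and $\|G-G^2\|\le1$.

Put $U=[\varphi_j^+]$. Then $\bar U$ is a mixture of the distributions $T^iG$ with $i\le\ell_j$. Hence $\|\bar U-G\|\le2\ell_j/q\le1/12$. By (1) and (4),

$$\|U-U^2\|\le1+\frac3{12}+4(m_j+1)\eta\le\frac32 .$$

So $U$ is 2-lazy, and the recursion is justified.

*The patterns.* Take $\pi=*\,\varphi_J\,\mathsf a\,*$ and $\pi'=*\,\psi_J\,\mathsf a\,*$. Their size is at most

$$O(R^4)+2/p\le2^{22J^2+O(J)}+2/p\le L$$

for large $L$. Their distance is at most $2^{-r_J}$, and $r_J\ge2^J\ge2^{\sqrt{\log L}/5}$.

Finally consider the fraction of positions at which the skeletons differ. Initially it is at least $1-1/r_0$. We have $m_j\ge2^jm_0\ge r_j$, so appending a common constant at stage $j$ multiplies the fraction by at least $1-1/r_j$. The application of Lemma 4 multiplies it by at least

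$$\frac{r_j^{11}-r_j^{10}}{r_j^{11}+1024r_j^9}\ge1-\frac2{r_j}.$$

By (3), the final fraction is at least

$$1-\frac1{r_0}-\sum_{j\ge0}\frac3{r_j}\ge1-\frac{13}{r_0}\ge1-\theta.$$

Theorem 1 follows. ∎

### 3.2 Regular patterns and bounded gaps

When wider spacers are not available, the new block must inherit its laziness from the old one. The parameter $h$ is then roughly squared at each step.

**Lemma 5** *Let twin blocks with distributions $U,V$ have at most $H$ constants. Suppose that $U$ is $h$-lazy and $\|U-V\|\le2^{-r}$ for an integer $r$, where*

$$r\ge\max\{1024,\,6\log H\},\qquad 2^{23}hr^9\le H.$$

*Then for every $m\ge H$ there are twin blocks with $m$ constants, using only spacers of the given blocks, at distance at most $m^{-r/(4\log H)}$.*

*Proof.* Put $r_0=r$ and $H_j=H^{2^j}$. We construct twins with at most $H_j$ constants and distributions $U_j,V_j$ such that $U_j$ is $h_j$-lazy and

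$$\|U_j-V_j\|\le2^{-r_j},\qquad 2^{23}h_jr_j^9\le H_j.$$

The given blocks serve for $j=0$.

For the next stage apply Lemma 4 with $M=1$. It uses $s\le513h_jr_j^9\le H_j$ factors, so the bounds on the number of constants and on the distance are preserved. Also $\|U_{j+1}-U_j^s\|\le s2^{-r_j}$.

Put $k=16h_js$. Lemma 2 gives

$$\|U_j^{sk}(1-U_j^s)\|\le s\,\|U_j^{16h_js^2}(1-U_j)\|\le1.$$

Consequently

$$\|U_{j+1}^k-U_{j+1}^{k+1}\|\le1+(2k+1)s2^{-r_j}\le1+\tfrac12H_j^3\,2^{-r_j}\le\tfrac32 .$$

The last step uses $r_j\ge2^{j-1}r\ge3\log H_j$. We may therefore take $h_{j+1}=k+1\le2^{14}h_j^2r_j^9$. Since $r_{j+1}\le2r_j$,

$$2^{23}h_{j+1}r_{j+1}^9\le2^{46}h_j^2r_j^{18}\le H_{j+1}.$$

This completes the induction.

Choose $j$ with $H_j\le m<H_{j+1}$. Then $r_j\ge2^{j-1}r\ge r\log m/(4\log H)$. Append the same constants and spacers to both twins until they have $m$ constants. Their distance does not increase. ∎

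To prove Theorem 2, start with the twin blocks $\mathsf a*\mathsf a*\mathsf b\,*$ and $\mathsf a*\mathsf b*\mathsf a\,*$, with distributions $U,V$. Put $\eta=K(2p)^{1/3}$ and $r=\lfloor\frac14\log(1/p)\rfloor$. By (1), $\|U-V\|\le6\eta\le2^{-r}$ for small $p$.

Let $S=[*]$. The coefficients of $T^i$ in $S$ and $S^2$ are $p(1-p)^i$ and $(i+1)p^2(1-p)^i$. The second is the larger for $i\ge\lfloor1/p\rfloor$. So $S$ and $S^2$ have common mass at least $(1-p)^{1/p}\ge1/4$, and $S$ is 2-lazy.

Lemma 2 with $k=144$ now gives $\|S^{288}(1-S^3)\|\le1$. As $\bar U=S^3$, inequality (1) shows that $U$ is 97-lazy for small $p$. Lemma 5 applies with $H=\log^{10}(1/p)$, and

$$\frac r{4\log H}\ge\frac{\log(1/p)}{200\log\log(1/p)}.$$

Prefixing $*$ to the resulting blocks proves Theorem 2. ∎

To prove Theorem 3, carry out the recursion of Section 3.1 with $L=g$ and $\theta=1/2$. The blocks $\varphi_J^+,\psi_J^+$ do not depend on $p$ and have size $O(R^4)\le g$. Their distance is at most $2^{-r_J}$, and $[\varphi_J^+]$ is 2-lazy. Since $r_J=\Theta(2^{\sqrt{(\log g)/23}})$, Lemma 5 applies for large $g$ with $H=g$ and $r=r_J$. Its exponent satisfies

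$$\frac{r_J}{4\log g}\ge2^{\sqrt{\log g}/5}$$

for large $g$. Prefix $*$ and append $\mathsf a\,*$ to the resulting blocks. Theorem 3 follows. ∎

## 4. Upper bounds on the number of examples

The *$k$-deck* of a binary word records how many times each word of length $k$ occurs in it as a subsequence. Let $\kappa(m)$ be the least $k$ for which binary words of length $m$ are determined by their $k$-decks. This function is nondecreasing, and

$$2^{\Omega(\sqrt{\log m})}\le\kappa(m)\le O(\sqrt m)$$

by [DS03] and [KR97]. These remain the best published bounds [AAH+26].

**Theorem 4** *Suppose a known letter $\#\in\Sigma$ does not occur in the skeleton. Let the learner know the number $m\ge2$ of constants and a bound $L$ on the size. Then, for every $p$, the skeleton can be found with probability $2/3$*

*(a) from $L^{O(\kappa(m))}$ examples of a gapped pattern with unknown gaps;*

*(b) from $2^{O(\log^3L\,(1+\log\log L)^6)}$ examples of a subsequence pattern.*

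Our lower bounds use only the constants $\mathsf a,\mathsf b$, so Theorem 4 applies to their patterns whenever $|\Sigma|\ge3$. For such alphabets, part (a) shows that replacing $\sqrt{\log L}$ in Theorem 1 by a function of larger order would improve the bound of [DS03]. Part (b) shows that Corollary 2 is correct up to the power of the logarithm in the exponent. It also shows that gapped patterns are harder to identify than subsequence patterns.

To prove the theorem, it suffices to find, for each $c\ne\#$, the binary word $y$ with $y_i=1$ exactly when $c_i=c$. Define functions $f_0,f_1$ on $\Sigma$ as follows. On $\Sigma\setminus\{\#\}$, let $f_1$ be the indicator of $c$ and let $f_0=1-f_1$. Choose the values at $\#$ so that both functions have mean zero under $P$. Then $|f_0|,|f_1|\le1/P(\#)$.

Let $\alpha$ be an example, and condition on the lengths of all its substitutions. A product of these functions at distinct positions of $\alpha$ has mean zero if any of the positions holds an inserted letter. Thus only tuples of constants contribute to the expectations below.

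The length of a substitution for $*$ is stochastically dominated by an exponential variable of mean $1/p$. Minkowski's inequality therefore gives

$$\mathbb E\,|\alpha|^{2k}\le(2kL)^{2k}. \tag{5}$$

For (a), put $k=\kappa(m)\le L$. For $w\in\{0,1\}^k$ define

$$Z_w=\sum_{j_1<\dots<j_k}\ \prod_{s=1}^kf_{w_s}(\alpha_{j_s}).$$

The mean of $Z_w$ is the number of occurrences of $w$ as a subsequence of $y$. By (5), its variance is at most $L^{O(k)}$. There are at most $|\Sigma|2^k$ choices of $c$ and $w$. By Chebyshev's inequality and a union bound, $L^{O(k)}$ examples determine all these means with error below $1/2$, with probability $2/3$. Rounding gives the $k$-deck, and hence $y$.

For (b) we use a result on deletion traces. Let $I=\{l_1<\dots<l_k\}\subseteq\{1,\dots,m\}$. Put $l_0=i_0=0$ and $b_s=l_s-l_{s-1}$, and define

$$\tau_I(y)=\sum_{1\le i_1<\dots<i_k\le m}\ \prod_{s=1}^k y_{i_s}\binom{i_s-i_{s-1}-1}{b_s-1}2^{-(i_s-i_{s-1})}.$$

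This is the expected product of the bits at the positions $I$ after each bit of $y$ is deleted with probability $1/2$, with missing bits counted as zero. The theorem "Separation from a wrong prefix" in [OAI26b, Section 2], applied to the functional that evaluates at $y'$, gives the following statement.

*There is an absolute constant $C$ such that, for distinct $y,y'\in\{0,1\}^m$ with $m\ge2$, some nonempty $I$ with $|I|\le C\log^2m$ satisfies*

$$|\tau_I(y)-\tau_I(y')|\ge\delta:=2^{-C\log^3m\,(1+\log\log m)^6}. \tag{6}$$

We construct an unbiased estimator of $\tau_I(y)$ from an example. The constant $c_i$ appears at position $\zeta_1+\dots+\zeta_i$, where the $\zeta_j$ are independent and geometric on $\{1,2,\dots\}$ with parameter $p$. For complex $|z|\le1$ put

$$w=\frac{1+z}2,\qquad D=p+(1-p)w,\qquad u=\frac wD.$$

Since $|w|^2\le\operatorname{Re}w\le1$, we have $|D|\ge p$ and

$$|D|^2=p^2+2p(1-p)\operatorname{Re}w+(1-p)^2|w|^2\ge|w|^2.$$

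So $|u|\le1$. Let $\omega_b(d)$ be the coefficient of $z^{b-1}$ in $u^{d-1}/(2D)$. Cauchy's estimate gives $|\omega_b(d)|\le1/(2p)\le L$.

Summing a geometric series gives $\mathbb E\,u^{\zeta_1-1}=D$ and $\mathbb E\,u^{\zeta_1}=w$. Hence $\mathbb E\,\omega_b(\zeta_1+\dots+\zeta_e)$ is the coefficient of $z^{b-1}$ in $w^{e-1}/2$, which is $\binom{e-1}{b-1}2^{-e}$. By independence of the increments, the statistic

$$Z_I=\sum_{0=j_0<j_1<\dots<j_k}\ \prod_{s=1}^k\omega_{b_s}(j_s-j_{s-1})\,f_1(\alpha_{j_s})$$

has mean $\tau_I(y)$. By (5), its variance is at most $L^{O(k)}$.

Only $L^{O(\log^2m)}$ choices of $c$ and $I$ are needed. So $L^{O(\log^2m)}\delta^{-2}$ examples determine all the means with error below $\delta/2$, with probability $2/3$. By (6), only the true word $y$ is consistent with these estimates. This proves (b), and Theorem 4 follows. ∎

## 5. Conclusions

The three pattern classes of [BUV95] behave differently when the aim is to recover one generating pattern. A substring pattern $*\beta*$ produces $\beta$ itself with probability $p^2$, so the shortest of $O(L^2)$ examples identifies it. With binary constants and an alphabet of at least three letters, subsequence patterns have quasi-polynomial worst-case sample complexity when $p$ may vary. PROSITE patterns with gaps of growing width exceed every quasi-polynomial bound, even for a slight advantage over guessing the constants.

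These results are asymptotic and concern specially constructed patterns. They do not say that the short motifs found in practice are hard to learn. They show that a polynomial recovery guarantee for MDL pattern discovery needs assumptions beyond the Bernoulli model.

Two questions remain. For fixed $p$, or fixed $g$, Theorems 2 and 3 give only polynomial bounds, and we have not proved superpolynomial ones. For gapped patterns, the interval between our lower and upper bounds corresponds to the open interval in the $k$-deck problem. It would be interesting to know whether every pair of words with equal $k$-decks yields gapped patterns of polynomial size, with different skeletons, at distance $2^{-k^{\Omega(1)}}$.
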